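# One, Two, or Three Sources: Source Diversity in Offline Reinforcement Learning under Persistent Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for offline reinforcement learning (RL) from randomly perturbed data sources assume that a source is perturbed independently at each step. Additional sources then help through averaging. We drop this independence and show that source diversity also changes the exponent of the horizon $H$. We consider i.i.d. unbiased sources that, with high probability, predict any fixed function of the next state to a Bernstein-type accuracy $\sigma\le 1/H$. The agent receives the source models exactly. In the worst case over finite state and action spaces, the minimax suboptimality is $\Theta(\min\{H,\sigma H^{5/2}\})$ with one source and $\Theta(\sigma H^2)$ with two. With three or more it is $\Theta(\sigma H^{3/2})$, provided that $\sigma\le H^{-2}$. In that regime, three sources are necessary and sufficient for the best rate, although one already determines the optimal values to this accuracy. If source identities are lost and only the average of $L$ sources is available, the minimax suboptimality is $\Theta(\min\{H,\sigma H^{3/2}(1+H/L)\})$. The one-source lower bound uses polynomially many states. The two-source and pooled lower bounds use exponentially many in $H$.

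## 1 Introduction

Offline data rarely come from the environment in which a policy will be deployed. Anonymous (n.d.) and Shi et al. (2023) model this mismatch with $L$ source Markov decision processes (MDPs) whose mean is the target MDP. They show that finitely many sources cause a loss that further sampling cannot remove. For perturbations of size $\sigma$, their upper bound on this loss is $\tilde O(\sigma H^2/\sqrt L)$. In such a bound, $L$ sources are interchangeable with one source that is $\sqrt L$ times more accurate.

These results require the perturbations at different steps to be independent. Many perturbations persist instead. A speaker keeps the same habits throughout a dialogue, and a learned simulator uses the same weights at every step. The error of a source at one step can then be correlated with the value function computed from its later steps. It is natural to ask whether this correlation only obstructs the analysis, or whether it limits what can be learned.

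We show that it limits every algorithm. Suppose the sources are i.i.d., unbiased and $\sigma$-accurate on each fixed function (Assumption 1), with arbitrary dependence inside a source. Up to universal constants, the minimax gaps over all finite state and action spaces are as follows.

| Input to the agent | Minimax gap | Range |
|---|---|---|
| One source | $\min\{H,\ \sigma H^{5/2}\}$ | $\sigma\le 1/H$ |
| Two sources | $\sigma H^{2}$ | $\sigma\le 1/H$ |
| Three or more sources | $\sigma H^{3/2}$ | $\sigma\le 1/H^2$ |
| The average of $L$ sources | $\min\{H,\ \sigma H^{3/2}(1+H/L)\}$ | $\sigma\le 1/H$ |

Our contributions are the following.

- **Lower bounds for one and two sources.** We construct sources that conceal the better action at every decision the deployed policy is likely to face. For $\sigma\le H^{-2}$, one source must be $\Omega(H)$ times more accurate to match three. This separation needs only polynomially many states. The two-source construction uses a tree of histories, in which two independent sources jointly erase the effect of an action.

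- **A matching algorithm.** Heterogeneous anchored value iteration (HetAVI) assigns different roles to up to three sources. It attains the first three rows with at most two backward passes and no dependence on the numbers of states and actions.

- **The cost of unknown source identities.** Anonymous (n.d., Appendix A.2) asks what can be learned without source identities. The last row answers this when the agent sees only the averaged model. For $\sigma\le H^{-2}$ and unrestricted state spaces, it takes $\Theta(H)$ pooled sources to match three identified ones.

**Related Works.** Acting greedily on approximate values can multiply their error by the horizon (Singh & Yee, 1994). With independently sampled transitions, planning in the empirical model avoids this amplification (Agarwal et al., 2020; Li et al., 2020). Variance reduction avoids it by drawing fresh samples (Sidford et al., 2018; Jin et al., 2024; Chen et al., 2026a). Our three-source upper bound is a short adaptation of variance reduction. The main new results are the lower bounds, which show that for small $\sigma$ some amplification is unavoidable with fewer sources, and the matching two-source and pooled rates. Appendix A.1 credits the other ideas we use.

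## 2 Problem Formulation

**Preliminaries of RL.** An episodic MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has $S$ states, $A$ actions, rewards in $[0,1]$ and a fixed initial state $s_1$. Its optimal value functions are $V_h^*$ and $Q_h^*$. For $f:\mathcal S\to\mathbb R$, let $(\mathbb P_hf)(s,a)$ and $\mathrm{sd}_h(f)(s,a)$ be the mean and standard deviation of $f(s')$ under $s'\sim\mathbb P_h(\cdot|s,a)$. Write $\mathbb B_hf=r_h+\mathbb P_hf$ and $\mathrm{sp}(f)=\max f-\min f$.

### 2.1 The Learning Target and Data Sources

The agent seeks a policy with small
$$\mathrm{Gap}(\hat\pi;\mathcal M)=V_1^*(s_1)-V_1^{\hat\pi}(s_1)$$
on an unknown target $\mathcal M$. To isolate source uncertainty, we give it the source MDPs $\mathcal M_l=(H,\mathcal S,\mathcal A,\mathbb P_l,r_l)$, $l\in[L]$, exactly. This corresponds to unlimited data with full coverage. Remark 1 treats finite data.

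### 2.2 The Task–Source Relationship

An MDP with parameters $(\mathbb P',r')$ is *accurate on $f$ at step $h$* if, at every $(s,a)$,
$$|r'_h-r_h|\le\sigma,\qquad |(\mathbb P'_h-\mathbb P_h)f|\le\sigma\,\mathrm{sd}_h(f)+\sigma^2\,\mathrm{sp}(f).\tag{1}$$

**Assumption 1 (Persistent Perturbations).** *The sources are i.i.d. from an unknown distribution $g$, with $\mathbb E[\mathbb P_{h,l}]=\mathbb P_h$ and $\mathbb E[r_{h,l}]=r_h$. For every $h$ and every fixed $f$, a source is accurate on $f$ at step $h$ with probability at least $1-\delta$.*

The dependence among states, actions and steps inside a source is unrestricted. For example, let the rewards be exact, and let each transition row be the empirical distribution of $m$ independent draws from the target row. However the rows are coupled, Bernstein's inequality gives Assumption 1 with $\sigma$ equal to
$$\sigma_m:=\sqrt{2\log(2SA/\delta)/m}.$$

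The minimax gap is
$$\mathfrak R_L:=\sup_{\mathcal S,\mathcal A}\ \inf_{\hat\pi}\ \sup_{\mathcal M,g}\ \mathbb E[\mathrm{Gap}(\hat\pi;\mathcal M)].$$
Here $\mathcal S,\mathcal A$ are finite and $(\mathcal M,g)$ satisfies Assumption 1. The infimum is over all algorithms, which may know $\sigma$ and may output randomized, history-dependent policies.

**Miscellaneous.** Throughout, we assume
$$H\ge4,\qquad 0<\sigma\le 1/H,\qquad 0<\delta\le\sigma/(LH).$$
The letter $c$ denotes a positive universal constant. In our results, $\tilde O$ hides logarithms of $H,L,1/\sigma,1/\delta$. The norm $\|\cdot\|$ is the maximum over all arguments, including the step. Value functions vanish at step $H+1$. An MDP is *accurate on a sequence* $(f_h)$ if it is accurate on $f_{h+1}$ at every step $h$.

## 3 The HetAVI Algorithm

**Algorithm 1 (HetAVI)**

1. Compute the optimal value functions $Q^{\rm ref},V^{\rm ref}$ of $\mathcal M_1$. If $L=1$, output its optimal policy.
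2. Set $j=\min\{L,3\}$. Let $\hat v_h(s,a)$ be the standard deviation of $V^{\rm ref}_{h+1}$ under $\mathbb P_{h,1}(\cdot|s,a)$, and set
$$\lambda_h(s,a)=\begin{cases}(\hat v_h(s,a)+10\sqrt H)/H,& j=2,\\ \sqrt\sigma,& j=3.\end{cases}$$
3. For $h=H,\dots,1$, compute
$$\hat Q_h=\frac{\lambda_hQ_h^{\rm ref}+r_{h,1}+\mathbb P_{h,2}V^{\rm ref}_{h+1}+\mathbb P_{h,j}(\hat V_{h+1}-V^{\rm ref}_{h+1})}{1+\lambda_h},\qquad \hat V_h(s)=\max_a\hat Q_h(s,a).$$
4. Output a policy $\hat\pi$ that is greedy for $\hat Q$.

**Technical Challenges.** Assumption 1 controls a source on functions chosen independently of it. This suffices to estimate $Q^*$ within $O(\sigma H^{3/2})$ from one source (Lemma 3). However, a source need not be accurate on its own value function, so its optimal policy can lose this amount at every step. Reserving a new source for each step would require $H$ sources.

**Anchoring with a Second Source.** For $j=2$, the update mixes a Bellman backup in source 2 with the reference values. Each step pays a fraction of about $\lambda_h$ of the reference error. In return, the errors of source 2 are discounted at that rate. A weight of order $H^{-1/2}$ balances the two costs. The term $\hat v_h$ raises the weight at high-variance transitions, where source 2 is least accurate.

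**Correcting with a Third Source.** For $j=3$, source 2 is applied only to $V^{\rm ref}$, which is independent of it. Source 3 is applied only to a residual of size $O(\sigma H^{3/2})$, so its error is of higher order in $\sigma$.

**Remark 1.** Suppose the agent has only $m$ independent samples of each $(s,a,h)$ from each source. The empirical source models satisfy Assumption 1 with parameters $(\sigma+\sigma_m,3\delta)$, by Lemma 6. The upper bounds apply to them whenever these parameters are in the range of Section 2.

## 4 Theoretical Analysis

### 4.1 Information-Theoretic Limits

**Theorem 1 (Lower Bound; Known Identities).** *The following bounds hold.*

*(a) $\mathfrak R_1\ge c\min\{H,\sigma H^{5/2}\}$, already with $A=2$ and $S$ polynomial in $H$, $1/\sigma$ and $\log(1/\delta)$.*

*(b) $\mathfrak R_2\ge c\,\sigma H^2$, already with $A=2$ and $\log S=\tilde O(H)$.*

*(c) $\mathfrak R_L\ge c\,\sigma H^{3/2}$ for every $L$, already with $A=2^{L+2}$.*

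The instances for (a) and (b) can be pictured as dialogues. Each transition emits one of many synonyms, and each source uses a small random vocabulary. A fixed function can hardly distinguish this vocabulary from the whole language. A real trajectory, however, almost never uses it.

A source can therefore detect where a simulated continuation of a real trajectory begins, because its own words start to appear there. It then spends its permitted error over the remaining steps to cancel the effect of the first simulated action. It can do this for every possible starting point. With two sources, a continuation may switch between them arbitrarily, and the construction must achieve exact cancellation for every switching pattern.

### 4.2 Matching Guarantees

**Theorem 2 (HetAVI).** *Under Assumption 1, with probability at least $1-5H\delta$,*
$$\mathrm{Gap}(\hat\pi;\mathcal M)\le\begin{cases}17\,\sigma H^{5/2},&L=1,\\ 202\,\sigma H^2,&L=2,\\ (15+60H\sqrt\sigma)\,\sigma H^{3/2},&L\ge3.\end{cases}$$

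The gap never exceeds $H$, so the failure event adds only $O(\sigma H)$ to its expectation. Theorems 1 and 2 thus give the following.

**Corollary 1.** *We have $\mathfrak R_1=\Theta(\min\{H,\sigma H^{5/2}\})$ and $\mathfrak R_2=\Theta(\sigma H^2)$. If $\sigma\le H^{-2}$, then $\mathfrak R_L=\Theta(\sigma H^{3/2})$ for every $L\ge3$.*

One may read $\sigma^{-2}$ as the effective sample size of a source. For a gap $\varepsilon\le cH^{-1/2}$, the required size is of order
$$H^5/\varepsilon^2,\qquad H^4/\varepsilon^2,\qquad H^3/\varepsilon^2$$
with one, two and three sources, respectively.

Persistence is what causes the separation. If the steps of a source are independent, one source already attains $O(\sigma H^{3/2})$ (Appendix E). The rate for $L\ge3$ does not decay with $L$ because the action space may grow with $L$. For fixed $S$ and $A$, averaging more sources still helps.

## 5 Extension to Unknown Source Identities

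Suppose each observed transition comes from an independently and uniformly chosen source whose identity is withheld. Unlimited data then reveal the average transition kernel. Let the *pooled model* $\bar{\mathcal M}$ have transitions $\frac1L\sum_l\mathbb P_{h,l}$ and rewards $\frac1L\sum_lr_{h,l}$. Define $\bar{\mathfrak R}_L$ like $\mathfrak R_L$, but for algorithms that receive only $\bar{\mathcal M}$.

**Theorem 3 (Lower Bound; Unknown Identities).** *For every $L$,*
$$\bar{\mathfrak R}_L\ge c\min\{H,\sigma H^{5/2}/L\}.$$
*This holds already with $A=2$, $\log S=\tilde O(H)$ and unperturbed rewards.*

**Theorem 4 (Pooled Planning).** *Under Assumption 1, with probability at least $1-3LH\delta$, a policy $\hat\pi$ that is greedy for the optimal action values of $\bar{\mathcal M}$ satisfies*
$$\mathrm{Gap}(\hat\pi;\mathcal M)\le(9+14H/L)\,\sigma H^{3/2}.$$

Together with Theorem 1(c), these give
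$$\bar{\mathfrak R}_L=\Theta\big(\min\{H,\ \sigma H^{3/2}(1+H/L)\}\big).$$
Once the models have been averaged, plain planning is minimax optimal. No penalty or regularizer computed from the average improves its worst-case rate.

## 6 Conclusions

Under persistent perturbations, independent sources let the agent check one model's value function against another model. For $\sigma\le H^{-2}$ and unrestricted finite state and action spaces, the second and third sources each improve the minimax gap by a factor of $\sqrt H$. Averaging those sources before planning forfeits both gains.

## References

Agarwal, A., Kakade, S., & Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript under double-blind review.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

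Bousquet, O. & Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.

Chen, Z., Lu, C., & Zhang, Z. (2026a). Optimal model-free sample complexity for time-homogeneous MDPs. *arXiv:2612.20059*.

Chen, Z., Wang, S., Chen, Z., & Si, N. (2026b). Minimax-optimal average-reward RL via λ-targeted Q-learning. *arXiv:2612.46828*.

Cheng, C.-A., Kolobov, A., & Swaminathan, A. (2021). Heuristic-guided reinforcement learning. *NeurIPS*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., & Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Hardt, M. & Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

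Jin, Y., Karmarkar, I., Sidford, A., & Wang, J. (2024). Truncated variance reduced value iteration. *arXiv:2405.12952*.

Kurutach, T., Clavera, I., Duan, Y., Tamar, A., & Abbeel, P. (2018). Model-ensemble trust-region policy optimization. *ICLR*.

Li, G., Wei, Y., Chi, Y., & Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *arXiv:2005.12900*.

Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*.

Sidford, A., Wang, M., Wu, X., Yang, L. F., & Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. *arXiv:1806.01492*.

Singh, S. P. & Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16.

van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.

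Xie, T., Jiang, N., Wang, H., Xiong, C., & Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.

## A Additional Discussions

### A.1 Related Works

**Upper-bound techniques.** Mixing a reference value into the backup to shorten the horizon appears in Cheng et al. (2021) and Chen et al. (2026b). Splitting a backup into a reference and a residual follows Sidford et al. (2018) and, offline, Xie et al. (2021). Total-variance arguments for this purpose go back to Azar et al. (2013), and Chen et al. (2026a) use a form that is uniform over policies. Theorem 4 is a stability argument in the sense of Bousquet & Elisseeff (2002).

**Reusing a model.** Double Q-learning (van Hasselt, 2010) and model ensembles (Kurutach et al., 2018) keep several estimates to limit the exploitation of errors. The distinction between fixed and data-dependent queries is central to adaptive data analysis (Dwork et al., 2015; Hardt & Ullman, 2014). There the queries are adversarial, whereas our agent sees the whole model and chooses its own computations. Hiding structure by randomly labeling a large state space is standard in RL lower bounds; see Foster et al. (2022).

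### A.2 Future Works

**Larger perturbations.** For $L\ge3$ and $H^{-2}<\sigma\le H^{-1}$, our bounds differ by a factor of order $H\sqrt\sigma$. We do not determine the rate there.

**Smaller state spaces.** We do not know whether Theorem 1(b), or Theorem 3 for $L\ge2$, holds with polynomially many states.

**Coverage and stronger accuracy.** Our upper bounds require full coverage. Our hard sources are far from the target in total variation, as empirical models are when successors outnumber samples. Partial coverage and stronger notions of accuracy may lead to different rates.

## B Lower Bound Analysis

Let $n=\lfloor H/4\rfloor\ge H/8$ and $T=3n$. In every instance, the states form layers $1,\dots,T+1$, and layer 1 is $\{s_1\}$. At step $t\le T$, states in layer $t$ move to layer $t+1$, other states stay put, and all rewards are zero. After step $T$ nothing moves, and a state $s$ in the last layer pays $\psi(s)\in[0,1]$ per step. Other states pay zero.

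The value of a policy is therefore $(H-T)\,\mathbb E\psi(s_{T+1})$, where $H-T\ge H/4$. All sources have the target's rewards. We write $d(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance.

### B.1 Vocabulary Instances

A *vocabulary instance* has actions $\pm1$, which have identical effects after step $n$. A state in layer $t+1$ is a pair consisting of a *core* and a *word* $y_t\in[M]$. The core may record earlier words.

For each $t\le T$, each source independently draws a uniformly random ordered list of $J$ disjoint $N$-element subsets of $[M]$. These are its *vocabularies* for step $t$. A state is *fresh* for the source if no word $y_i$ that it records lies in a step-$i$ vocabulary of that source.

From $(s,a)$ in layer $t$, source $l$ draws the next core from a law $p_l(\cdot|s,a)$. Independently, it draws the next word uniformly from one of its step-$t$ vocabularies or from $[M]$. The law $p_l$ and the choice among these sets are determined by $(s,a)$ and the source's earlier vocabularies, through a rule common to all sources. We require a deterministic kernel $p^\circ$ such that:

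- **(V1)** $d(p_l(\cdot|s,a),p^\circ(\cdot|s,a))\le\sigma/4$ always.
- **(V2)** $p_l(\cdot|s,a)=p^\circ(\cdot|s,a)$ whenever $s$ is fresh for source $l$.

The target $\mathcal M$ is defined as the mean of a source. It draws the core from $\bar p=\mathbb E[p_l]$ and, independently, a uniform word from $[M]$. The *ideal MDP* $\mathcal M^\circ$ uses $p^\circ$ in place of $\bar p$.

Choose
$$\eta=\frac{\sigma}{10^4L},\qquad M=\left\lceil\frac{(TLJN)^2}{\eta}\right\rceil,\qquad N\ge\frac{2}{\sigma^4}\log\frac{2JS}{\delta}.$$
Our instances have $J\le 2n+1$ and $\log S=O(H\log(HM/\sigma))$. These conditions can therefore be met with $N$ polynomial in $H$, $1/\sigma$ and $\log(L/\delta)$.

**Lemma 1.** *A vocabulary instance satisfies Assumption 1.*

*Proof.* The sources are i.i.d. and unbiased by definition. Since $d^2$ is convex, (V1) gives $d(\bar p,p^\circ)\le\sigma/4$. Hence $d(p_l,\bar p)\le\sigma/2$.

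Fix a step and a function $f$. For a core $x$, let $\phi(x)=\frac1M\sum_yf(x,y)$. Averaging over words increases neither the variance nor the span, so Lemma 5 gives
$$|(p_l-\bar p)\phi|\le\sigma\,\mathrm{sd}_t(f)+\sigma^2\mathrm{sp}(f)/4.$$

Hoeffding's inequality also holds without replacement (Hoeffding, 1963). It shows that the average of $f(x,\cdot)$ over a vocabulary is within $\sigma^2\mathrm{sp}(f)/2$ of $\phi(x)$, except with probability $2e^{-N\sigma^4/2}$. A union bound over at most $JS$ pairs of a core and a vocabulary proves (1). □

A *relabeling* permutes the states within each layer and permutes the two actions at each state. Relabelings form a finite group that acts on MDPs and preserves Assumption 1.

Let $X$ be the agent's input, either the list of sources or the pooled model. A *mirror* at a state $s$ in layer $h$ is a relabeling that

- leaves $X$ unchanged, including its rewards;
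- fixes all states and actions in layers before $h$;
- fixes $s$ and exchanges its two actions.

**Lemma 2.** *Suppose a vocabulary instance has two properties.*

*(i) Whenever different sources have disjoint vocabularies at every step, there is a mirror at each state of layers $1,\dots,n$ that is fresh for all sources.*

*(ii) In $\mathcal M^\circ$, independent fair actions give $\mathbb E\psi=1/2$, and always playing $+1$ gives $\mathbb E\psi\ge1/2+\gamma$, where $\gamma\ge8\eta$.*

*Then every algorithm has expected gap at least $\gamma H/8$ on some relabeling of the instance.*

*Proof.* We begin with three estimates.

1. Two sources have overlapping vocabularies at some step with probability at most $TL^2(JN)^2/M\le\eta$.
2. A trajectory in $\mathcal M^\circ$ emits a word from a vocabulary of the corresponding step with probability at most $TLJN/M\le\eta$.
3. A fixed state fails to be fresh for a source with probability at most $TJN/M$. By (V2), the rows of $\mathcal M$ and $\mathcal M^\circ$ are this close in total variation. For any policy, $\mathbb E\psi$ thus differs between the two MDPs by at most $T^2JN/M\le\eta$.

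Apply a uniformly random relabeling $\rho$, so that the algorithm receives $\rho X$. Condition on sources with disjoint vocabularies and on the algorithm's random seed. Run its policy in the relabeled ideal MDP.

Let $\chi=(s_1,a_1,\dots,s_h,a_h)$ be a history in the original labels, with $h\le n$ and $s_h$ fresh for all sources. Its probability equals a product of transition probabilities, not involving $a_h$, times
$$\Pi(\chi)=\mathbb E_\rho\prod_{i\le h}\hat\pi_{\rho X}\big(\rho a_i\mid\rho(s_1,a_1,\dots,s_i)\big).$$

Let $\alpha$ be a mirror at $s_h$, and let $\chi'$ be $\chi$ with its last action reversed. The relabeling $\rho\alpha$ is uniform, $\rho\alpha X=\rho X$, and $\rho\alpha\chi=\rho\chi'$. Hence $\Pi(\chi)=\Pi(\chi')$.

Until a vocabulary word occurs, each of the first $n$ actions is therefore fair given the past. By the three estimates, the algorithm has $\mathbb E\psi\le1/2+3\eta$ in the target. The optimal policy has $\mathbb E\psi\ge1/2+\gamma-\eta$. The gap averaged over $\rho$ is at least $(\gamma-4\eta)H/4\ge\gamma H/8$. □

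### B.2 A Slow Coin

Three constructions use the following device. The state contains a flag $z\in\{0,\pm1\}$, initially zero. At each step $n<t\le3n$, a zero flag becomes $\pm1$ with probability $(1\pm\beta)/(4n)$. A nonzero flag never changes. The payoff is $\psi=(1+z)/2$.

For a constant bias $\beta$,
$$\mathbb E\psi=\frac12+\frac{\theta\beta}2,\qquad\theta=1-\Big(1-\frac1{2n}\Big)^{2n}\ge\frac12.\tag{2}$$
For $|\beta|,|\beta'|\le1/2$, we have $|\sqrt{1\pm\beta}-\sqrt{1\pm\beta'}|\le|\beta-\beta'|/\sqrt2$. The two one-step laws therefore satisfy
$$d\le|\beta-\beta'|/(2\sqrt n).\tag{3}$$

Set
$$\kappa=\min\Big\{\frac1{4n},\ \frac{\sigma\sqrt n}{2L}\Big\}.$$
In Sections B.3 and B.5, the ideal bias is $\kappa\sum_{i\le n}a_i$, and a source changes it by at most $L\kappa$. All biases then lie in $[-1/2,1/2]$, and (3) gives (V1). By (2), property (ii) holds with $\gamma=\kappa n/4\ge\sigma/(8L)\ge 8\eta$. Once mirrors are exhibited, Lemma 2 gives an expected gap of at least
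$$\kappa nH/32\ge c\min\{H,\sigma H^{5/2}/L\}.\tag{4}$$

### B.3 One Source: Proof of Theorem 1(a)

**States.** A state in layer $t\ge2$ is $(x,z,y)$. Here $x$ is an integer with $|x|\le\bar x_t:=\min\{t-1,n\}$, $z$ is the flag, and $y$ is the last word. Initially $x=z=0$. Action $a$ changes $x$ to $x+a$ during the first $n$ steps, and $x$ is constant afterwards. The ideal bias is $\kappa x$. Thus $S=O(H^2M)$, which is polynomial as claimed.

**Source.** Take $J=2n+1$. Name the step-$t$ vocabularies $U_t^0$ and $U_t^{i,b}$, for $i\in[n]$ and $b=\pm1$. A state in layer $t$ has *tag* $(i,b)$ if
$$i<t,\qquad y\in U_{t-1}^{i,b},\qquad |x-b|\le\bar x_t-1.$$
Otherwise it is untagged. The source follows these rules.

- From a state with tag $(i,b)$, it draws a word from $U_t^{i,b}$. If $t>n$, it uses the bias $\kappa(x-b)$.
- From an untagged state with $t\le n$, under action $a$, it draws a word from $U_t^{t,a}$.
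- From an untagged state with $t>n$, it draws a word from $U_t^0$ and uses the bias $\kappa x$.

The first rule preserves the tag, the second creates the tag $(t,a)$, and the third leads to an untagged state. Fresh states are untagged, so (V2) holds.

**Mirror.** Fix $h\le n$, and exchange the actions at every untagged state of layer $h$. In each layer $t>h$, map a state $(x,z,y)$ with tag $(h,b)$ to $(x-2b,z,y')$. Here $y'$ has the same rank in $U_{t-1}^{h,-b}$ as $y$ has in $U_{t-1}^{h,b}$. Fix everything else.

This map is an involution that reverses $b$ and preserves $(x-b,z)$. It exchanges the two rows of each untagged state in layer $h$. From a state with tag $(h,b)$, the evolution of $(x-b,z)$ does not depend on $b$. No other row gives mass to such states, and rewards depend only on $z$. The source is therefore invariant, and (4) with $L=1$ proves the claim. □

### B.4 Two Sources: Proof of Theorem 1(b)

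**Ideal MDP.** Let $J=1$, with vocabularies $U_{t,l}$. Set $k=\lfloor\sqrt n\rfloor$ and $w=\lceil14n/\sigma\rceil$. Define a symmetric distribution on the integers by
$$q(\xi)=\frac{((w-|\xi|)^+)^2}{C_w},\qquad C_w=\frac{2w^3+w}{3}.$$
A unit shift of $q$ has squared Hellinger distance $2w/C_w\le3/w^2$ from $q$. By the triangle inequality,
$$d(q(\cdot-\Delta),q)\le\sigma/4\qquad\text{for all integers }|\Delta|\le2n.\tag{5}$$

Each step $t\le T$ emits a word and an integer increment $\xi_t\in[-w-2n,w+2n]$. The state records all words and increments so far, together with the actions taken up to step $n$. The states thus form a tree. In $\mathcal M^\circ$ the increments are i.i.d. with law $q$. Set
$$Z=nk\sum_{i\le n}a_i+\sum_{t\le T}\xi_t,\qquad\psi=\frac{1+\sin(\omega Z)}2,\qquad\omega=\frac1{w\sqrt T}.$$

Fair actions make $Z$ symmetric, so $\mathbb E\psi=1/2$. Always playing $+1$ gives
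$$\mathbb E\sin(\omega Z)=\sin(\omega n^2k)\;\mathbb E\cos\Big(\omega\sum_t\xi_t\Big).$$
The last factor is at least $1-\omega^2Tw^2/2=1/2$. Since $k\ge\sqrt n/2$ and $w\le15n/\sigma$, we have $\sigma n/52\le\omega n^2k\le1$. As $\sin x\ge x/2$ on $[0,1]$, property (ii) holds with $\gamma=\sigma n/416\ge8\eta$.

**Sources.** At step $t$, source $l$ draws a word from $U_{t,l}$ and an increment from $q(\cdot-\Delta_{t,l})$. To define the shift, call an earlier step $i$ *own* if $y_i\in U_{i,l}$.

- For $t\le2n$, let $\tau$ be the first own step. Set $\Delta_{t,l}=-na_\tau$ if the number of earlier own steps is between $1$ and $k$, and $\tau\le n$. Otherwise set $\Delta_{t,l}=0$.
- For $t>2n$, let $\nu_i$ count the steps in $(i,2n]$ that have the same status, own or not own, as step $i$. Set
$$\Delta_{t,l}=-\sum_{i\le n}(k-\nu_i)^+a_i.$$

Among steps of the same status, the $\nu_i$ are distinct nonnegative integers. The second shift therefore has magnitude at most $2(1+\dots+k)\le2n$, and (5) gives (V1). At a fresh state there are no own steps. The first shift is then zero, and so is the second because $\nu_i=2n-i\ge k$. This gives (V2).

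**Mirror.** Assume the vocabularies are disjoint, and fix a state $s$ in layer $h\le n$ that is fresh for both sources. Let $D$ be the set of proper descendants of $s$ that can be reached by using either source at each step.

For a state in $D$, each word $y_t$ with $t\ge h$ identifies the source $l_t$ that emitted it. Put $\zeta_t=\xi_t-\Delta_{t,l_t}$. The recorded actions, the words and the $\zeta_t$ from step $h$ onward determine the state recursively. They range freely over $\{\pm1\}$, $U_{t,1}\cup U_{t,2}$ and the support of $q$, respectively.

Let $\alpha$ reverse $a_h$ on $D$ while preserving all these other coordinates. Let it exchange the actions at $s$ and fix everything else. In the new coordinates, source $l$ simply appends $\zeta\sim q$ and a uniform word from its vocabulary. Moreover, no row outside $D\cup\{s\}$ enters $D$. Thus $\alpha$ preserves both transition kernels.

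It remains to check the rewards. In these coordinates, $Z$ is affine in the actions, with coefficients that depend only on the words. We show that the coefficient of $a_h$ is zero. Let $\nu$ count the steps $t\in(h,2n]$ with $l_t=l_h$.

Since $s$ is fresh, $h$ is the first own step of source $l_h$. It is not an own step of the other source. The steps up to $2n$ therefore contribute $-n\min\{\nu,k\}$.

There are exactly two sources, so two steps from $h$ onward have the same status, for either source, precisely when the same source emitted them. Both sources therefore compute $\nu_h=\nu$. Each of the last $n$ steps contributes $-(k-\nu)^+$, whichever source is used.

The coefficient of $a_h$ is thus
$$nk-n\min\{\nu,k\}-n(k-\nu)^+=0.$$
Hence $\alpha$ is a mirror. Lemma 2 gives an expected gap of at least $\gamma H/8\ge c\,\sigma H^2$. □

### B.5 Pooled Sources: Proof of Theorem 3

Let $J=1$. The state records the actions and words of the first $n$ steps. From layer $n+2$ onward it also records the flag and the last word. Source $l$ draws words from $U_{t,l}$ for $t\le n$ and from $[M]$ afterwards. Its bias is
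$$\beta_l=\kappa\sum_{i\le n}a_i-L\kappa\,a_{\tau_l},$$
where $\tau_l$ is the first $i\le n$ with $y_i\in U_{i,l}$. We set $a_{\tau_l}=0$ if there is no such $i$, so (V2) holds. The rows after step $n$ are affine in the bias. The pooled model therefore has bias
$$\bar\beta=\kappa\sum_{i\le n}a_i-\kappa\sum_{l\le L}a_{\tau_l}.$$

Assume the vocabularies are disjoint, and fix a state $s$ in layer $h\le n$ that is fresh for all sources. Let $D$ consist of the later states whose record extends that of $s$ and has $y_h\in\bigcup_lU_{h,l}$. Reverse the recorded $a_h$ on $D$, and exchange the actions at $s$.

This relabeling preserves the transitions of the first $n$ steps. On $D$, exactly one source has $\tau_l=h$, so $\bar\beta$ does not depend on $a_h$. The later transitions and the rewards are therefore also preserved. We have a mirror for the pooled model, and (4) proves the theorem. □

### B.6 Any Number of Sources: Proof of Theorem 1(c)

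This instance uses no words. The first action selects one of $A=2^{L+2}$ branches, each of which runs a slow coin. Let $\beta_0=\sigma\sqrt n/2$. In the target, a uniformly random branch $i^*$ has bias $\beta_0$, and all others have bias zero. Each source gives branch $i^*$ the bias $\beta_0$, and gives every other branch an independent uniform bias in $\{\pm\beta_0\}$. Assumption 1 follows from (3) and Lemma 5.

Given the sources, $i^*$ is uniform among the branches that have bias $\beta_0$ in all of them. There are $1+B$ such branches, where $B\sim\mathrm{Bin}(A-1,2^{-L})$. Any algorithm selects $i^*$ with probability at most
$$\mathbb E\frac1{1+B}\le\frac{2^L}{A}=\frac14.$$
By (2), its expected gap is at least $\frac34\cdot\frac H4\cdot\frac{\beta_0}4\ge c\,\sigma H^{3/2}$. □

## C Upper Bound Analysis: Overview

Define
$$\varepsilon_0=\sigma H^{3/2}\le\sqrt H,\qquad v_h=\mathrm{sd}_h(V^*_{h+1}),\qquad u_h=v_h+5\sqrt H,$$
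and let $G_h(s)=\max_a(v_h+\mathbb P_hG_{h+1})(s,a)$, with $G_{H+1}=0$. These quantities are deterministic.

Accuracy on a given function is preserved under averaging of MDPs. We use two further consequences of (1). Since $\mathrm{sd}_h(f)\le\mathrm{sp}(f)/2$,
$$|(\mathbb P'_h-\mathbb P_h)f|\le\sigma\,\mathrm{sp}(f).\tag{6}$$
If $\mathrm{sp}(f)\le H$ and $\|f-V_{h+1}^*\|\le4\varepsilon_0$, then $\mathrm{sd}_h(f)\le v_h+4\sqrt H$, and so
$$\sigma+|(\mathbb P'_h-\mathbb P_h)f|\le\sigma(v_h+4\sqrt H+2)\le\sigma u_h.\tag{7}$$

**Lemma 3.** *(a) In $\mathcal M$, from any $(s,a,h)$ and under any policy, $\mathbb E\sum_{t\ge h}v_t\le H^{3/2}$.*

*(b) If $\mathcal M'$ is accurate on $V^*$ and $G$, the same expectation in $\mathcal M'$ is at most $2H^{3/2}$. Moreover, the optimal action values of $\mathcal M'$ satisfy $\|Q'-Q^*\|\le3\varepsilon_0$.*

*Proof.* (a) Let $Y_t=H-V_t^*\in[0,H]$. Rewards are nonnegative, so $(\mathbb P_tY_{t+1})(s,a)\ge Y_t(s)$ for every action. Hence
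$$v_t^2(s,a)\le(\mathbb P_tY_{t+1}^2)(s,a)-Y_t^2(s).$$
Telescoping gives $\mathbb E\sum_tv_t^2\le H^2$, and Cauchy–Schwarz proves (a). In particular, $0\le G\le H^{3/2}$.

(b) By (6), $(v_t+\mathbb P'_tG_{t+1})(s,a)\le G_t(s)+\sigma H^{3/2}$. Telescoping in $\mathcal M'$ bounds the expectation by $H^{3/2}+\sigma H^{5/2}\le2H^{3/2}$. Next,
$$|Q'_h-Q_h^*|\le\sigma(v_h+2)+\mathbb P'_h\max_a|Q'_{h+1}-Q^*_{h+1}|.$$
Unrolling along the maximizing actions gives $2\varepsilon_0+2\sigma H\le3\varepsilon_0$. □

It follows that the expected sum of $\sigma u_t$ is at most $6\varepsilon_0$ in $\mathcal M$, and at most $7\varepsilon_0$ in any such $\mathcal M'$.

**Lemma 4.** *Let $\tilde Q$ be arbitrary and $\tilde V_h=\max_a\tilde Q_h$. If $\hat\pi$ is greedy for $\hat Q$ and $\|\hat Q-\tilde Q\|\le E$, then*
$$\mathrm{Gap}(\hat\pi;\mathcal M)\le\|\tilde V-V^*\|+2HE+\mathbb E_{\hat\pi,\mathcal M}\sum_h(\tilde Q_h-\mathbb B_h\tilde V_{h+1})(s_h,a_h).$$

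*Proof.* Telescoping gives
$$\tilde V_1(s_1)-V_1^{\hat\pi}(s_1)=\mathbb E_{\hat\pi,\mathcal M}\sum_h\big[\tilde V_h(s_h)-(\mathbb B_h\tilde V_{h+1})(s_h,a_h)\big].$$
Greediness gives $\tilde V_h(s_h)\le\tilde Q_h(s_h,a_h)+2E$. □

## D The HetAVI Algorithm

We prove Theorem 2. The case $L=1$ follows from Theorem 4, since $9+14H\le17H$. Let $j\in\{2,3\}$.

### D.1 Good Event

Define
$$e_h=r_{h,1}-r_h+\mathbb 1\{j=3\}\,(\mathbb P_{h,2}-\mathbb P_h)V^{\rm ref}_{h+1},$$
and consider the auxiliary recursion
$$\tilde Q_h=\frac{\lambda_hQ_h^{\rm ref}+\mathbb B_h\tilde V_{h+1}+e_h}{1+\lambda_h},\qquad\tilde V_h=\max_a\tilde Q_h.$$
Let $f=\tilde V$ if $j=2$, and $f=\tilde V-V^{\rm ref}$ if $j=3$. In both cases, $f$ depends only on sources $1,\dots,j-1$.

The good event requires that

- source 1 is accurate on $V^*$, $(V^*)^2$ and $G$;
- source 2 is accurate on $V^{\rm ref}$;
- source $j$ is accurate on $f$.

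Each function is independent of the source applied to it. The event therefore has probability at least $1-5H\delta$, and we work on it below.

### D.2 Suboptimality Gap

Lemma 3 gives $\|Q^{\rm ref}-Q^*\|\le3\varepsilon_0$. Let $F_h=|e_h|+\mathbb P_h\max_aF_{h+1}$, with $F_{H+1}=0$. Backward induction yields
$$|\tilde Q_h-Q_h^*|\le\frac{3\varepsilon_0\lambda_h+|e_h|+\mathbb P_h|\tilde V_{h+1}-V_{h+1}^*|}{1+\lambda_h}\le3\varepsilon_0+F_h.$$
For $j=2$, we have $F\le\sigma H\le\varepsilon_0$. For $j=3$, (7) gives $|e_h|\le\sigma u_h$, so $F\le6\varepsilon_0$.

In both cases $\|\tilde Q-Q^*\|\le9\varepsilon_0$, and hence
$$\tilde Q_h-\mathbb B_h\tilde V_{h+1}=\frac{\lambda_h(Q_h^{\rm ref}-\mathbb B_h\tilde V_{h+1})+e_h}{1+\lambda_h}\le12\varepsilon_0\lambda_h+|e_h|.$$

The algorithm and the auxiliary recursion differ by
$$\hat Q_h-\tilde Q_h=\frac{(\mathbb P_{h,j}-\mathbb P_h)f_{h+1}+\mathbb P_{h,j}(\hat V_{h+1}-\tilde V_{h+1})}{1+\lambda_h}.$$
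Suppose that a number $E$ satisfies
$$|(\mathbb P_{h,j}-\mathbb P_h)f_{h+1}|\le\lambda_hE\quad\text{at every }(s,a,h).\tag{8}$$
Backward induction then gives $\|\hat Q-\tilde Q\|\le E$. By Lemma 4,
$$\mathrm{Gap}(\hat\pi;\mathcal M)\le15\varepsilon_0+2HE+12\varepsilon_0\,\mathbb E_{\hat\pi,\mathcal M}\sum_h\lambda_h.\tag{9}$$

**Two sources.** Apply (6) to $V^*$ and $(V^*)^2$. The variances of $V^*_{h+1}$ under source 1 and under the target then differ by at most $3\sigma H^2\le3H$. Thus
$$|\hat v_h-v_h|\le\sqrt{3H}+3\varepsilon_0\le5\sqrt H,$$
which gives $u_h\le H\lambda_h\le v_h+15\sqrt H$. By Lemma 3, $\mathbb E\sum_h\lambda_h\le16\sqrt H$.

Here $\tilde Q_h$ is a convex combination of $Q_h^{\rm ref}$ and $r_{h,1}+\mathbb P_h\tilde V_{h+1}$, so $0\le\tilde V\le H$. Also $\|\tilde V-V^*\|\le4\varepsilon_0$. By (7), condition (8) holds with $E=\sigma H$. Equation (9) bounds the gap by
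$$15\varepsilon_0+194\,\sigma H^2\le202\,\sigma H^2.$$

**Three sources.** Now $\|f\|\le12\varepsilon_0$. By (6), condition (8) holds with $E=24\sqrt\sigma\,\varepsilon_0$. Since $\sum_h\lambda_h=H\sqrt\sigma$, equation (9) bounds the gap by $(15+60H\sqrt\sigma)\varepsilon_0$. □

## E Planning in the Pooled Model

*Proof of Theorem 4.* Let $\bar Q,\bar V$ be the optimal value functions of $\bar{\mathcal M}$. Let $Q^{(l)},V^{(l)}$ be those of the pooled model in which source $l$ is replaced by the target. The function $V^{(l)}$ is independent of source $l$.

With probability at least $1-3LH\delta$, every source $l$ is accurate on $V^*$, $G$ and $V^{(l)}$. Lemma 3(b) then applies to $\bar{\mathcal M}$ and to every modified model. By (7),
$$|(\mathbb B_{h,l}-\mathbb B_h)V^{(l)}_{h+1}|\le\sigma u_h.$$

We have
$$\bar Q_h-Q_h^{(l)}=\frac1L(\mathbb B_{h,l}-\mathbb B_h)V_{h+1}^{(l)}+\bar{\mathbb P}_h(\bar V_{h+1}-V_{h+1}^{(l)}).$$
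Unrolling in $\bar{\mathcal M}$ gives $\|\bar V-V^{(l)}\|\le7\varepsilon_0/L$. Replacing $\bar V$ by $V^{(l)}$ in the $l$-th term below,
$$\bar Q_h-\mathbb B_h\bar V_{h+1}=\frac1L\sum_l(\mathbb B_{h,l}-\mathbb B_h)\bar V_{h+1}\le\sigma u_h+\frac{14\varepsilon_0}L.$$
Lemma 4 with $E=0$ bounds the gap by $3\varepsilon_0+6\varepsilon_0+14H\varepsilon_0/L$. □

If $L=1$ and the steps of the source are independent, then $\bar V_{h+1}$ is independent of step $h$. The source is accurate on $V^*$, $G$ and $\bar V$ with probability at least $1-3H\delta$. Equation (7) then applies directly to $\bar V$, and the gap is at most $9\varepsilon_0$.

## F Supporting Lemmas

**Lemma 5.** *For distributions $p,q$ on a finite set and any function $\phi$,*
$$|(p-q)\phi|\le2\,d(p,q)\,\mathrm{sd}_q(\phi)+d(p,q)^2\,\mathrm{sp}(\phi).$$

*Proof.* Center $\phi$ under $q$, and write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Apply Cauchy–Schwarz to the first term and $|\phi|\le\mathrm{sp}(\phi)$ to the second. □

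**Lemma 6.** *The empirical source models of Remark 1 satisfy Assumption 1 with parameters $(\sigma+\sigma_m,3\delta)$.*

*Proof.* They are i.i.d. and unbiased, and the source rewards are observed exactly. Shift $f$ into $[0,B]$, where $B=\mathrm{sp}(f)$, and write $\varsigma=\mathrm{sd}_h(f)$. With probability at least $1-2\delta$, the source is accurate on $f$ and $f^2$. Since $\mathrm{sd}_h(f^2)\le2B\varsigma$, the variance of $f$ under the source is then at most
$$\varsigma^2+4\sigma B\varsigma+3\sigma^2B^2\le(\varsigma+2\sigma B)^2.$$

By Bernstein's inequality and a union bound over $(s,a)$, the sampling error is at most $\sigma_m(\varsigma+2\sigma B)+\sigma_m^2B$, except with conditional probability $\delta$. Adding the source error gives $(\sigma+\sigma_m)\varsigma+(\sigma+\sigma_m)^2B$. □
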